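# A Short Analysis of Unimodal Thompson Sampling for Graph-Structured Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Paladino, Trovò, Restelli and Gatti for Unimodal Thompson Sampling (UTS), an algorithm for bandits whose expected rewards are unimodal on a graph. Earlier analyses of UTS rest on a delicate polynomial lower bound on the number of pulls of the best neighbor of the empirical leader. We need no such bound. Two inequalities on posterior odds control the regret under optimal and suboptimal leaders alike. One comes from a geometric series, the other from the monotonicity of the likelihood. The only concentration result we import is Hoeffding's inequality. The same argument covers all rewards in $[0,1]$ and, when the best mean is below one, all priors of full support.

## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and sees the reward of that arm only. The learner is judged by the regret, the expected reward lost by not always pulling the best arm. In a *Unimodal* MAB (UMAB), the arms are the nodes of a graph, and every suboptimal arm has a better neighbor. Local search then leads to the optimum, and only the neighbors of the best arm appear in the regret lower bound (Combes and Proutiere 2014).

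Paladino et al. (2017) introduced UTS, which runs Thompson Sampling (TS; Thompson 1933) around the arm with the best empirical mean, called the *leader*. Their main theorem states that UTS matches the lower bound. The hard part is to show that a suboptimal arm leads for a bounded expected number of rounds. Trinh et al. (2020) objected to the original treatment of this step and supplied a detailed proof, which adapts two different analyses of classical TS.

This paper proves the theorem directly. Our contributions are the following:

- we bound the time spent under a suboptimal leader by observing that, unless the leader is overestimated, *all* Thompson samples fall below the mean of a better neighbor with constant probability;
- we show that this event occurs a bounded expected number of times, using a geometric series in place of the usual estimates of binomial sums;
- we deduce the theorem for the unmodified algorithm, without its $\log\log T$ term and without invoking any regret bound for TS.

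## 2 Related work

The closest work is that of Trinh et al. (2020). They prove the bound, already without the $\log\log T$ term, for Bernoulli rewards, uniform priors and any fixed period of forced pulls. For the optimal leader, they adapt the analysis of Agrawal and Goyal (2013). For a suboptimal leader, they extend Proposition 1 of Kaufmann, Korda and Munos (2012), on which Paladino et al. also rely. The extension says that, after an arm has led $\ell$ times, one of its best neighbors has been pulled more than $\ell^b$ times, for some $b\in(0,1)$ and up to events of summable probability. It must account for ties among best neighbors and for pulls made under other leaders. Our proof has no counterpart of this step.

Several of our ingredients are borrowed. Splitting the regret according to the leader is due to Combes and Proutiere (2014). From Agrawal and Goyal (2013) we take the use of thresholds between the means, the case analysis under the optimal leader, and the comparison (6) below. They bound the resulting expected odds by cutting a binomial sum into four ranges and applying sharp estimates of partial binomial sums. We instead bound the posterior normalizer on a small set by convexity, a device familiar from Bayesian asymptotics (Ghosal, Ghosh and van der Vaart 2000). The reduction from bounded to Bernoulli variables in (8) is that of Hoeffding (1963). To our knowledge, the geometric-series bound on the odds and the treatment of suboptimal leaders are new.

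Other works analyze different algorithms. Yang et al. (2021) study a variant of UTS without forced pulls. Saber, Ménard and Maillard (2020) give concise analyses of deterministic index policies for unimodal bandits. Baudry, Suzuki and Honda (2023) give general conditions for randomized policies in unstructured bandits. Wang (2026) obtains almost-sure asymptotics on a line graph for a sampler based on profile likelihood.

## 3 Problem Formulation

Let $G=(A,E)$ be an undirected graph without loops on the arms $A=\{a_1,\dots,a_K\}$, with $K\ge2$. Arm $a_i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. A unique arm $a_{i^*}$ has the largest mean $\mu^*$. We write $N(i)$ for the set of indices of the neighbors of $a_i$, and $N^+(i)=N(i)\cup\{i\}$.

**Definition 1.** $G$ is a *UMAB setting* if every suboptimal arm is joined to $a_{i^*}$ by a path along which the means strictly increase.

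If a policy $\mathfrak U$ pulls $a_{i_t}$ at round $t$, its pseudo-regret is
$$R_T(\mathfrak U)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{i_t}).$$
Let $KL(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$ and $KL(p,1)=\infty$ for $p<1$. The following lower bound is the benchmark. It is not used in our proof.

**Theorem 1** (Combes and Proutiere 2014). *Suppose that $R_T(\mathfrak U)=o(T^c)$ for every $c>0$ and every Bernoulli UMAB setting on $G$. Then, in each such setting,*
$$\liminf_{T\to\infty}\frac{R_T(\mathfrak U)}{\log T}\ge\sum_{i\in N(i^*)}\frac{\mu^*-\mu_i}{KL(\mu_i,\mu^*)}.$$

## 4 The UTS algorithm

### 4.1 The UTS pseudo-code

Let $T_{i,t}$ and $S_{i,t}$ be the number of pulls and the total reward of $a_i$ before round $t$. Set $\hat\mu_{i,t}=S_{i,t}/T_{i,t}$, or $0$ if $T_{i,t}=0$. Let $L_{i,t}$ be the number of rounds before $t$ in which $a_i$ was the leader. Each arm has a prior $\pi_i$ on $(0,1)$ and a posterior
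$$\pi_{i,t}(du)\ \propto\ u^{S_{i,t}}(1-u)^{T_{i,t}-S_{i,t}}\,\pi_i(du).\tag{1}$$

> **Algorithm 1: UTS** (Paladino et al. 2017). For $t=1,\dots,T$:
>
> 1. Choose a leader $l(t)\in\arg\max_i\hat\mu_{i,t}$.
> 2. If $|N^+(l(t))|$ divides $L_{l(t),t}$, pull the leader. We call this a *forced round*.
> 3. Otherwise, draw independent samples $\theta_{i,t}\sim\pi_{i,t}$ for $i\in N^+(l(t))$, and pull an arm with the largest sample. We call this a *sampling round*.

Ties may be broken by any rule.

**Remark 1.** For Bernoulli rewards, (1) is Bayes' rule. With uniform priors it gives $\mathrm{Beta}(1+S_{i,t},\,1+T_{i,t}-S_{i,t})$, the one posterior that Paladino et al. specify. For other rewards in $[0,1]$ we keep formula (1). One may instead round the rewards randomly to $\{0,1\}$ (Agrawal and Goyal 2012), which leads back to the Bernoulli case.

We say that a prior has *full support* if it gives positive mass to every nonempty open subinterval of $(0,1)$. Some such condition is necessary: with two arms, the regret is linear if the prior of the better arm lies entirely below that of the other.

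### 4.2 Finite-time analysis of UTS

**Theorem 2.** *Consider a UMAB setting and run UTS with uniform priors or, if $\mu^*<1$, with any priors of full support. For every $\varepsilon>0$ and every $T\ge1$,*
$$R_T(\mathrm{UTS})\le(1+\varepsilon)\sum_{i\in N(i^*)}\frac{\mu^*-\mu_i}{KL(\mu_i,\mu^*)}\log T+\tilde C,$$
*where $\tilde C$ depends only on $\varepsilon$, $K$, the means and the priors.*

This implies Theorem 2 of Paladino et al. (2017), which has $\log T+\log\log T$ in place of $\log T$.

*Sketch of proof.* (The appendices give every step.) Call a sampling round *$y$-low* if all its samples are at most $y$. We prove two facts.

1. An arm with mean above $y$ takes part in a bounded expected number of $y$-low rounds, whichever arms lead them.
2. If an arm has empirical mean at most $x<y$, the odds that its sample exceeds $y$ are bounded, and they decay exponentially in its number of pulls.

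Suppose that $a_{i^*}$ leads and a neighbor $a_i$ is pulled, and take $\mu_i<x<y<\mu^*$. By the first fact and Hoeffding's inequality, we may assume that $\theta_{i,t}>y$ and $\hat\mu_{i,t}\le x$. By the second, this has probability $O(1/T)$ after about $\log T/KL(\mu_i,\mu^*)$ pulls.

Suppose instead that a suboptimal arm $a_k$ leads, and take $\mu_k<x<y<\mu_j$ for a better neighbor $a_j$. Thanks to the forced pulls, we may assume that $\hat\mu_{k,t}\le x$. Then every empirical mean is at most $x$, so by the second fact a sampling round is $y$-low with probability bounded away from zero. By the first fact, the expected number of such rounds is bounded. ∎

## 5 Conclusions and Future Work

The regret bound for UTS follows from two elementary inequalities on posterior odds, each used once for the optimal leader and once for the others. The count of low rounds is indexed by the pulls of a single arm, so changes of leader need no bookkeeping. The graph enters only through the existence of one better neighbor.

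We have not optimized $\tilde C$. Its best dependence on the gaps and on the graph is a natural next question, as is the extension of the argument to other exponential families.

## Appendix A: Proof of Theorem 2

Write $\#\{\cdots\}$ for the number of rounds $t\le T$ with a given property. While $a_{i^*}$ leads, only arms in $N^+(i^*)$ are pulled, and any other round costs at most $1$. Hence
$$R_T(\mathrm{UTS})\le\underbrace{\sum_{i\in N(i^*)}(\mu^*-\mu_i)\,\mathbb E\#\{l(t)=i^*,\ i_t=i\}}_{\mathcal R_1}+\underbrace{\sum_{k\ne i^*}\mathbb E\#\{l(t)=k\}}_{\mathcal R_2}.\tag{2}$$

Let $\mathcal F_t$ be the history before round $t$, together with $l(t)$. We may suppose that the successive rewards of each arm are drawn in advance. Let $Z_{i,n}$ be the sum of the first $n$ rewards of $a_i$, so that $S_{i,t}=Z_{i,T_{i,t}}$.

For $x>\mu_i$, let $H_i(x)$ be the number of integers $n\ge1$ with $Z_{i,n}>nx$. Whenever $\hat\mu_{i,t}>x$, the count $T_{i,t}$ is one of these integers. Hoeffding's inequality, $\mathbb P(Z_{i,n}>nx)\le e^{-2n(x-\mu_i)^2}$, gives
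$$\mathbb E H_i(x)\le\frac1{2(x-\mu_i)^2}.\tag{3}$$
Among any $K$ successive rounds led by $a_k$, at least one is forced and increases its pull count. So, for all $k$ and $n$,
$$\#\{l(t)=k,\ T_{k,t}=n\}\le K.\tag{4}$$

### Two bounds on posterior odds

Recall that a round is *$y$-low* if it is a sampling round and all its samples are at most $y$.

**Proposition 1.** *Let $0<y<\mu_j$, $\delta=(\mu_j-y)/3$ and $I=[y+\delta,\,y+2\delta]$. Then*
$$\mathbb E\#\{t\text{ is }y\text{-low},\ j\in N^+(l(t))\}\le C_j(y):=\frac1{4\delta^2\,\pi_j(I)}.\tag{5}$$

*Proof.* Let $\Lambda_n(u)=u^{Z_{j,n}}(1-u)^{n-Z_{j,n}}$. After $n$ pulls, the odds that the sample of $a_j$ is at most $y$ are
$$W_n=\frac{\int_{(0,y]}\Lambda_n\,d\pi_j}{\int_{(y,1)}\Lambda_n\,d\pi_j}.$$
Consider a sampling round with $j\in N^+(l(t))$. Given $\mathcal F_t$, let $p$ be the probability that $\theta_{j,t}>y$, and $q$ the probability that all other samples are at most $y$. These two events are independent, and $a_j$ is pulled if both occur. Therefore
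$$\mathbb P(t\text{ is }y\text{-low}\mid\mathcal F_t)=(1-p)q=W_{T_{j,t}}\,pq\le W_{T_{j,t}}\,\mathbb P(i_t=j\mid\mathcal F_t).\tag{6}$$
The factor $W_{T_{j,t}}$ is $\mathcal F_t$-measurable, and distinct pulls of $a_j$ have distinct values of $T_{j,t}$. So the left side of (5) is at most
$$\mathbb E\sum_{t=1}^TW_{T_{j,t}}\mathbf 1\{i_t=j\}\le\sum_{n\ge0}\mathbb EW_n.$$

By Cauchy–Schwarz, $\pi_j(I)^2\le\int_I\Lambda_n\,d\pi_j\int_I\Lambda_n^{-1}\,d\pi_j$. Since $I\subset(y,1)$, it follows that
$$W_n\le\frac1{\pi_j(I)^2}\int_{(0,y]}\int_I\frac{\Lambda_n(u)}{\Lambda_n(v)}\,\pi_j(dv)\,\pi_j(du).\tag{7}$$
The integrand is a product of $n$ independent factors, one for each reward $X$. By the weighted AM–GM inequality, each factor has mean
$$\mathbb E\Big[\Big(\frac uv\Big)^{X}\Big(\frac{1-u}{1-v}\Big)^{1-X}\Big]\le\mu_j\frac uv+(1-\mu_j)\frac{1-u}{1-v}=1-\frac{(v-u)(\mu_j-v)}{v(1-v)}\le1-4\delta^2,\tag{8}$$
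where we used $v-u\ge\delta$, $\mu_j-v\ge\delta$ and $v(1-v)\le\frac14$. Taking expectations in (7) gives $\mathbb EW_n\le(1-4\delta^2)^n/\pi_j(I)$. These bounds sum to $C_j(y)$. ∎

**Proposition 2.** *Let $0<x<z<y<1$, and set*
$$B=\max_i\frac1{\pi_i([x,z])},\qquad D=KL(x,y)-KL(x,z)>0.$$
*Whenever $\hat\mu_{i,t}\le x$,*
$$\frac{\pi_{i,t}((y,1))}{\pi_{i,t}((0,y])}\le Be^{-DT_{i,t}}.$$
*In particular, $\pi_{i,t}((y,1))\le Be^{-DT_{i,t}}$ and $\pi_{i,t}((0,y])\ge1/(1+B)$.*

*Proof.* Put $n=T_{i,t}$ and $s=S_{i,t}\le nx$. The likelihood $\Lambda(u)=u^s(1-u)^{n-s}$ is nonincreasing on $[x,1)$. Its $\pi_i$-integral over $(y,1)$ is thus at most $\Lambda(y)$, and its integral over $[x,z]\subset(0,y]$ is at least $\Lambda(z)/B$. Finally,
$$\log\frac{\Lambda(y)}{\Lambda(z)}=s\log\frac yz+(n-s)\log\frac{1-y}{1-z}$$
increases with $s$ and equals $-nD$ at $s=nx$. ∎

### The term $\mathcal R_1$

Assume $\mu^*<1$; Appendix B treats $\mu^*=1$. Fix $i\in N(i^*)$. By continuity, we can choose $\mu_i<x<y<\mu^*$, and then $z\in(x,y)$ close to $x$, so that $D\ge KL(\mu_i,\mu^*)/(1+\varepsilon)$. Let $m=(\log T)/D$.

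A round with $l(t)=i^*$ and $i_t=i$ is a sampling round whose largest sample is $\theta_{i,t}$. It falls under at least one of four cases.

- $T_{i,t}<m$. This covers at most $m+1$ pulls of $a_i$.
- $\hat\mu_{i,t}>x$. This covers at most $H_i(x)$ pulls of $a_i$.
- $\theta_{i,t}\le y$. The round is $y$-low, and Proposition 1 applies with $j=i^*$.
- $T_{i,t}\ge m$, $\hat\mu_{i,t}\le x$ and $\theta_{i,t}>y$. By Proposition 2, this has probability at most $Be^{-Dm}=B/T$ in each round.

Adding the four contributions gives
$$\mathbb E\#\{l(t)=i^*,\ i_t=i\}\le\frac{(1+\varepsilon)\log T}{KL(\mu_i,\mu^*)}+1+\mathbb EH_i(x)+C_{i^*}(y)+B.\tag{9}$$

### The term $\mathcal R_2$

Fix $k\ne i^*$. By unimodality, some $j\in N(k)$ has $\mu_j>\mu_k$. Choose new thresholds $\mu_k<x<z<y<\mu_j$. The sampling rounds led by $a_k$ are of two kinds, and $\mathcal F_t$ determines which.

- $\hat\mu_{k,t}>x$. By (4), there are at most $KH_k(x)$ such rounds.
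- $\hat\mu_{k,t}\le x$. Since $a_k$ is the leader, every empirical mean is at most $x$. By Proposition 2 and the independence of the samples, the round is $y$-low with conditional probability at least $(1+B)^{-K}$. Since $j\in N^+(k)$, Proposition 1 bounds the expected number of rounds of this kind by $(1+B)^KC_j(y)$.

Because $|N^+(k)|\ge2$, any two forced rounds led by $a_k$ are separated by a sampling round led by $a_k$. Hence
$$\mathbb E\#\{l(t)=k\}\le1+2K\,\mathbb EH_k(x)+2(1+B)^KC_j(y).\tag{10}$$

Substitute (9) and (10) into (2) and use (3). Apart from the logarithmic term, everything is bounded in terms of $\varepsilon$, $K$, the means, the priors and the graph. Taking the maximum over the finitely many admissible graphs on $K$ nodes gives $\tilde C$. ∎

## Appendix B: Additional Results on $\mu^*=1$

When $\mu^*=1$, the divergences in Theorem 2 are infinite, so the theorem asserts bounded regret. The bound (10) holds unchanged. It remains to bound $\mathbb E\#\{l(t)=i^*,\ i_t=i\}$ by a constant for each $i\in N(i^*)$. We do this by letting the threshold $y$ tend to $1$.

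Fix $\mu_i<x<z<1$, and put $m=4/(1-x)$ and $y_n=1-n^{-1/2}$. Choose $n_0\ge1$ with $y_{n_0}>z$. For $n\ge n_0$, Proposition 2 applies to $x<z<y_n$, with $B$ independent of $n$ and with rate
$$D_n=KL(x,y_n)-KL(x,z)=\frac{1-x}2\log n+O(1).$$

At most $m+1+H_i(x)$ pulls of $a_i$ have $T_{i,t}<m$ or $\hat\mu_{i,t}>x$. By (4), at most $Kn_0$ rounds led by $a_{i^*}$ have $T_{i^*,t}<n_0$.

Now consider a sampling round led by $a_{i^*}$ with $T_{i,t}\ge m$, $\hat\mu_{i,t}\le x$ and $T_{i^*,t}=n\ge n_0$. Almost surely every reward of $a_{i^*}$ equals $1$, so its posterior is $\mathrm{Beta}(n+1,1)$. Pulling $a_i$ requires $\theta_{i^*,t}\le y_n$ or $\theta_{i,t}>y_n$. Thus
$$\mathbb P(i_t=i\mid\mathcal F_t)\le y_n^{\,n+1}+Be^{-mD_n}\le e^{-\sqrt n}+O(n^{-2}),$$
where the implied constant depends only on $x$ and $z$. By (4), each value of $n$ occurs in at most $K$ such rounds. The right side is summable in $n$, which completes the proof of Theorem 2. ∎
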